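# The price of separation in space-filling designs for categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy packing algorithms pass through *nets*: designs whose points are more than $r$ apart and which leave no item farther than $r$ away. Their covering radius is only guaranteed up to a factor two, and we ask whether separation itself forces such a loss. We show that it does not. In a Hamming space with $N$ points and balls of volume $V$, some net has at most $(\ln V+O(1))N/V$ points, against a lower bound of $N/V$. This holds from radius one up to radii at which the design has polynomial size. In the language of coding theory, Gilbert's bound for maximal codes is tight up to a factor linear in the length. For radii up to a small power of the dimension, the nets can be nested. With suitable tie-breaking, a capped version of the GIPPR algorithm then stays within one unit of the optimal covering radius, while other tie-breaking loses the full factor two.

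## 1. Introduction

A space-filling design should keep its points apart and leave no large hole. For categorical data, Malherbe et al. (2024) pursue both goals with the GIPPR algorithm, which repeatedly adds a point of $\{0,1\}^d$ farthest from the current design. Following Gonzalez (1985), they prove that its packing and covering radii are within a factor two of optimal.

The reason is that GIPPR ties the two radii together. When its covering radius first becomes at most $r$, its points are still more than $r$ apart, so the design is an *$r$-net*. This suggests a question about the best that such an algorithm can hope for: **how few points can an $r$-net have?**

An $r$-net is the same thing as a maximal code of distance $r+1$. Counting shows that it has at least $N/V$ points, where $N$ is the size of the space and $V$ that of a ball of radius $r$ (Gilbert, 1952). Much work has gone into finding larger nets. But if every net were exponentially larger, then GIPPR would cover poorly however it broke its ties. We rule this out, with three contributions:

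1. we construct $r$-nets with at most $(\ln V+O(1))N/V$ points over any fixed alphabet (Theorem 3.1), which are nearly optimal for both the covering radius and the average covering (Corollary 3.2);
2. we analyze a weighted greedy process that tolerates pairs of balls sharing almost all of their volume (Propositions 4.2 and 4.3);
3. we nest these nets for $r\le d^{1/16}$, and deduce that tie-breaking alone can move a capped GIPPR from an additive error of one to a factor of two (Theorem 4.4 and Proposition 4.5).

**Related continuous works.** Pronzato & Zhigljavsky (2021) study the ratio of the two radii for greedy packing in Euclidean domains. In high dimension, Butler (1972) found lattices whose covering radius is at most $2+o(1)$ times their packing radius. The $o(1)$ matters, since a net must satisfy both constraints exactly. To pack spheres, Campos et al. (2023) construct large independent sets in graphs of maximum degree $\Delta$ with codegrees at most $\Delta/(2\ln\Delta)^7$. They restore regularity by adding edges, which preserves independence but does not yield domination in the original graph.

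**Related discrete works.** Without separation, $(1+\ln V)N/V$ balls suffice to cover (Stein, 1974; Lovász, 1975), and our bound matches this up to the additive constant. For fixed $r$, unconstrained binary coverings are now known to be asymptotically perfect (see Liu, 2026). Jiang & Vardy (2004) construct codes, and hence nets, with $\Omega(dN/V)$ points at linear distance. This is a bound in the opposite direction.

The closest work on our question is that of Cohen & Vardy (2005). They observe that each maximal code is a good packing or a good covering, which does not tell us whether the second case ever occurs. At linear distance, we know of no earlier upper bound on the smallest maximal code beyond the exponentially weaker bounds that hold for all codes.

The closest work in method is that of Harutyunyan et al. (2013). They find maximal independent sets of size at most $(\ln\Delta+O(1))N/\Delta$ in $\Delta$-regular graphs of girth at least five. Kim & Vu (2003) also use a semi-random process to build small maximal structures. Neither the girth condition nor the codegree condition above holds here: at linear radius, neighboring balls share a constant fraction of their volume. We borrow from Johansson (1996) the idea of updating weights so that they remain martingales.

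## 2. Nets: problem statement and notations

**Setup.** Let $\mathcal X=\{0,\dots,q-1\}^d$ with $q,d\ge2$, equipped with the Hamming distance $d_H$, and let $N=q^d$. For a design $D\subseteq\mathcal X$, we use the three measures of Malherbe et al. (2024):

$$\mathtt{PR}(D)=\tfrac12\min_{x\ne y\in D}d_H(x,y),\qquad \mathtt{CR}(D)=\max_{x\in\mathcal X}d_H(x,D),\qquad \mathtt{AC}(D)=\frac1N\sum_{x\in\mathcal X}d_H(x,D).$$

Their optimal values over designs of size $n$ are $\mathtt{PR}^*_n$, $\mathtt{CR}^*_n$ and $\mathtt{AC}^*_n$.

**Definition 2.1. (Net).** A design $D$ is an *$r$-net* if its points are at mutual distance greater than $r$ and $\mathtt{CR}(D)\le r$.

**Notations.** The ball $B_r(x)$ has volume $V_r$. We set

$$\theta=1-\frac{qr}{(q-1)d},$$

the relative gap between $r$ and the mean distance of two random points.

In a graph $G$, we write $B(v)$ for the closed neighborhood of $v$, $B(S)=\bigcup_{v\in S}B(v)$, and $i(G)$ for the smallest size of a maximal independent set. The $r$-nets are the maximal independent sets of the graph $G_r$ joining distinct points at distance at most $r$. We identify a graph with its vertex set when convenient. For weights $p$, we write $p(S)=\sum_{v\in S}p(v)$.

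## 3. Small nets: existence and covering properties

We now state the main result. All proofs are in the appendices.

**Theorem 3.1. (Small nets).** *For each $q\ge2$ there is a constant $C$ such that, whenever $r\ge1$ and $\theta\ge C\sqrt{\ln d/d}$, some $r$-net $D$ satisfies*

$$\frac{N}{V_r}\le|D|\le(\ln V_r+C)\frac{N}{V_r}.$$

For $q=2$, the range is $1\le r\le d/2-O(\sqrt{d\ln d})$, and at its upper end the design has polynomial size. In particular, for fixed $0<\delta<1/2$, the smallest maximal binary code of relative distance $\delta$ has rate $1-h(\delta)+o(1)$, where $h$ is the binary entropy.

**Corollary 3.2. (Covering guarantees).** *If the net of Theorem 3.1 has $n$ points, then both $\mathtt{CR}(D)-\mathtt{CR}^*_n$ and $\mathtt{AC}(D)-\mathtt{AC}^*_n$ are at most $\bigl(1+\ln(\ln V_r+C)\bigr)/\theta$.*

When $\theta$ is fixed, the radius is linear in $d$ and exact separation costs only an additive $O(\ln d)$.

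*Remark 3.3.* **(An earlier lower bound).** Theorem 3.1, like the Stein–Lovász bound, conflicts with the lower bound $\lfloor d/2\rfloor-\lceil\log_2n\rceil$ on $\mathtt{CR}^*_n$ in Proposition 3.2 of Malherbe et al. (2024). The proof of that bound uses $h(x)\le(1+2x)/2$, which fails at $x=1/4$.

## 4. Greedy algorithms for the construction of small nets

### 4.1. A weighted greedy algorithm with guarantees on the size

We work in a finite graph in which some pairs of adjacent vertices are declared *twins*. These are the pairs whose neighborhoods may overlap heavily. Distinct vertices that are not twins are *unrelated*. Induced subgraphs inherit both relations. Let $m(v)$ be one plus the number of twins of $v$ in the graph under consideration.

**Definition 4.1. (Balanced system).** Let $L=\ln\Delta\ge3$, $\varepsilon=L^{-2}$ and $\eta=L^{-7}$. A graph $G$ with weights $p$ and an exceptional set of vertices $E$ is *$\Delta$-balanced* if:

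- $e^{-1/L}/\Delta\le p(v)\le1/\Delta$ for all $v$;
- $p(B(v))\le1+\varepsilon$ for all $v$, and $p(B(v))\ge1-\varepsilon$ for $v\notin E$;
- $p(B(u)\cap B(v))\le\eta$ for all unrelated $u,v$.

In particular, $p(v)\ge1/(2\Delta)$ and $|B(v)|\le2\Delta$.

**Algorithm statement.** Algorithm 1 selects undominated vertices at random in continuous time. A vertex gains weight at exactly the rate at which it risks being dominated, so its weight is a martingale. Wherever the weights behave atypically, selection is suspended.

> **Algorithm 1** One round of weighted greedy selection
>
> **Require:** a $\Delta$-balanced system $(G,p,E)$ and a target scale $\Delta'$.
>
> 1. Set $T=\ln(\Delta/\Delta')/(1+2\varepsilon)$. All vertices start alive and unfrozen. Apply rules 2–4 throughout $[0,T]$.
> 2. A living vertex has weight $p_t(v)=p(v)\exp\int_0^ta_s(B(v))\,ds$, and a dead one has weight $0$. Here $a_t(z)=p_t(z)$ if $z$ is unfrozen, and $a_t(z)=0$ otherwise.
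> 3. Each $z$ is selected at rate $a_t(z)$. When it is, all of $B(z)$ dies.
> 4. The *alarm* of a living vertex $u$ rings, and $B(u)$ is frozen forever, as soon as one of the following holds:
>    - (A1) $|p_t(S)-p(S)|\ge\varepsilon$, for $S=B(u)$ or for $S=B(u)\setminus B(v)$ with $v$ a twin of $u$;
>    - (A2) $p_t(B(u)\cap B(v))\ge4\eta$, for some $v$ unrelated to $u$.
>
>    In both cases $v$ may be alive or dead.
> 5. Let $I$ be the selected set. Let $R$ consist of $E$ and all vertices within graph distance two of a vertex whose alarm rang.
> 6. Let $G'$ be induced by the living vertices outside $R$. Set $E'=G'\cap B(R)$, and let $p'=p_T$ on $G'$ and $p'=0$ elsewhere.
>
> **Return** $I$, $R$ and $(G',p',E')$.

**Theoretical analysis.** One round leaves a balanced system at a much smaller scale, and it makes twins unlikely to survive together.

**Proposition 4.2. (One round).** *Let $\Delta$ exceed a large absolute constant and put $\beta=e^{-L^2/200}$. Suppose that $m(v)\le M$ for all $v$, where $M\ge1$, and that $ML^{10}\le\Delta'\le\Delta^{1/5}$. Then:*

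1. *$I$ is independent, $G'\cap B(I)=\emptyset$, and $B(I)\cup G'\cup R$ contains every vertex. The system $(G',p',E')$ is $\Delta'$-balanced, and $|E'|\le2\Delta|R|$.*
2. *$\mathbb E|I|\le p(G)\ln(\Delta/\Delta')$, $\ \mathbb E|R|\le|E|+\beta|G|$, and $\mathbb Ep'(v)\le p(v)$ for all $v$.*
3. *For twins $u,v$,*
$$\mathbb E\bigl[p'(v)\,\mathbb I\{u\in G'\}\bigr]\le2p(v)\exp\bigl(-\tfrac L2\,p(B(u)\setminus B(v))\bigr).$$
4. *If $p(W)\le1$, then $|W\cap(I\cup G')|\le9\Delta'$ with probability at least $1-\beta$.*

Iterating gives a bound in which twins enter only through the moment

$$\Psi(G)=\sum_{v\in G}p(v)\,m(v)^{50}.$$

**Proposition 4.3. (Completion).** *There is an absolute constant $C_0$ such that every $\Delta$-balanced system satisfies*

$$i(G)\le p(G)\ln\Delta+C_0\Psi(G)+\Delta^2|E|.$$

*Moreover, in the setting of Proposition 4.2, $I$ extends to a maximal independent set $J\subseteq I\cup G'\cup R$ with*

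$$\mathbb E|J|\le p(G)\ln\Delta+C_0\,\mathbb E\Psi(G')+\Delta^2\,\mathbb E|R|,\tag{1}$$

*where $\Psi(G')$ uses the weights $p'$ and the twins that remain in $G'$.*

In Hamming space, $\Psi(G)/p(G)$ may initially be exponential in $d$. Theorem 3.1 follows by showing that one round brings the expected moment down to $2p(G)$.

### 4.2. The GIPPR algorithm and the role of ties

**Algorithm statement.** Let $q=2$. *GIPPR with cap $s+1$* starts from any point and chooses any

$$x_{n+1}\in\arg\max_{x\in\mathcal X}\ \min\{d_H(x,D_n),\,s+1\},\qquad D_n=\{x_1,\dots,x_n\}.$$

This restricts the last variable of the integer program of Malherbe et al. (2024) to $\{0,\dots,s+1\}$. Once the covering radius is at most $s+1$, the permitted moves are exactly those of GIPPR.

**Theoretical analysis.** Small nets at consecutive radii can be chosen to contain one another.

**Theorem 4.4. (Nested nets).** *There is an absolute constant $C$ such that, for large $d$ and $1\le s\le d^{1/16}$, there are designs $A_s\subseteq\dots\subseteq A_1$ in which each $A_r$ is an $r$-net with*

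$$|A_r|\le(\ln V_r+C)N/V_r.$$

*Some run of GIPPR with cap $s+1$ passes through all of them, and it satisfies*

$$\mathtt{CR}(D_n)\le\mathtt{CR}^*_n+1\qquad\text{for all }|A_s|\le n\le N.$$

This run packs poorly, and other runs with the same beginning cover poorly.

**Proposition 4.5. (Both factors of two occur).** *Fix $s$ and let $d$ be large.*

1. *For $1\le r<s$, the run of Theorem 4.4 has $\mathtt{PR}(D_n)\le\frac{r+1}{2r}\mathtt{PR}^*_n$ at $n=|A_r|$.*
2. *For $2\le2t\le s$, another run agrees with it up to $A_{2t}$ and later has $\mathtt{CR}(D_n)=2t\ge2\,\mathtt{CR}^*_n$.*

*Remark 4.6.* **(Numerical complexity).** Algorithm 1 keeps a weight for every point of $\mathcal X$. These are existence results, and they do not provide an efficient solver.

## 5. Discussion and Conclusion

Exact separation is compatible with the classical covering bound, so maximality alone cannot improve Gilbert's bound by more than a factor $O(d)$ in the range of Theorem 3.1. Three questions remain. First, we have not removed the cap from Theorem 4.4, which would require nesting nets at all radii up to $d/2$. Second, we do not know whether the factor $\ln V_r$ is ever necessary. Third, our nets are nonlinear, and the same question can be asked for linear codes.

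## A. Supplementary material for Section 3

This appendix derives the results of Section 3 from Propositions 4.2 and 4.3, which are proved independently in Appendix B.

### A.1. Additional results

Let $\omega(w)=|B_r(u)\cap B_r(v)|/V_r$ for $d_H(u,v)=w$, and let $\sigma(w)=1-\omega(w)$. We use the inequality of Hoeffding (1963): a binomial or hypergeometric count with at most $w$ draws exceeds its mean by $y>0$ with probability at most $e^{-2y^2/w}$.

**Lemma A.1. (Overlap of balls).** *If $\theta>0$, then for $0\le j\le r$ and $1\le w\le d$:*

- (a) $V_{r-j}\le(1-\theta)^jV_r$;
- (b) $\omega(w)\le1-\theta$;
- (c) $\omega(w)\le3e^{-\theta^2w/32}$;
- (d) $\sigma(w)\ge\min\{1/2,\ \theta^2w/256\}$, *provided that* $\theta^2d\ge128$.

**Proof.** (a) For $1\le i\le r$, the sizes of the spheres of radii $i-1$ and $i$ have ratio $i/((q-1)(d-i+1))$. This is at most $1-\theta$ because $d-r\ge d/q$. Summing gives $V_{i-1}\le(1-\theta)V_i$.

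For (b) and (c), take $u=0$ and let $x$ be uniform in $B_r(0)$, with Hamming weight $|x|$.

(b) Assume $v_1\ne0$, and let $V'$ be the volume of a ball of radius $r-1$ in dimension $d-1$. Each value of the first coordinate disagrees with $u$ or with $v$, so the intersection has at most $qV'$ points. Also $(q-1)V'/V_r=\mathbb P(x_1\ne0)\le r/d$.

(c) Within the support of $v$, let $H$ count the coordinates with $x_i\ne0$, and $K$ those with $x_i=v_i$. Then $d_H(x,v)=|x|+w-H-K$. Given $|x|$, the count $H$ is hypergeometric with mean at most $wr/d$. Given $H$, the count $K$ is binomial with mean $H/(q-1)$. Outside an event of probability $2e^{-\theta^2w/32}$, we therefore have

$$H\le\frac{wr}d+\frac{\theta w}8,\qquad K\le\frac H{q-1}+\frac{\theta w}4,$$

and hence $H+K\le w-\theta w/2$. In that case $x\in B_r(v)$ forces $|x|\le r-\theta w/2$. By (a), this has probability at most $e^{-\theta^2w/2}$.

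(d) If $w\ge64/\theta^2$, then (c) gives $\sigma(w)\ge1/2$. Otherwise let $j=\lceil64/(\theta^2w)\rceil\le128/(\theta^2w)$, so that $64/\theta^2\le jw\le d$. Join two points at distance $jw$ by $j$ steps of length $w$. Since $\sigma(w)=|B_r(u)\setminus B_r(v)|/V_r$, we get $1/2\le\sigma(jw)\le j\sigma(w)$. ∎

### A.2. Proofs of the results of Section 3

**Proof of Theorem 3.1.** The lower bound holds for every covering. For the upper bound, write $V=V_r$ and $L=\ln V$. Since $\theta<1$, taking $C$ large forces $d$, and hence $V$, to be large. We use

$$2^w\le V_w\le\min\{(qd)^w,\ (eqd/w)^w\}.$$

Take $G=G_r$, $\Delta=V$, $p\equiv1/V$ and $E=\emptyset$.

If $1-\theta\le L^{-7}$, declare no twins. The system is balanced by Lemma A.1(b), and Proposition 4.3 gives the result.

Otherwise $2r/d\ge1-\theta>(r\ln(qd))^{-7}$, so $r\ge d^{1/9}$. Put $w_0=\lfloor256\ln L/\theta^2\rfloor$. Since $\ln L\le2\ln d$, we have $w_0\le512\ln d/\theta^2\le512d/C^2$. We claim that

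$$110\ln V_w\le\sigma(w)L\qquad(1\le w\le w_0).\tag{2}$$

If $\theta\ge1/2$, the left side is $O(\ln^2d)$. The right side is at least $\frac12d^{1/9}\ln2$ by Lemma A.1(b), so (2) holds.

If $\theta<1/2$, then $r>d/4$ and $L\ge d/6$. For large $C$, the bounds $\ln V_w\le w\ln(eqd/w)$ and $w\le512d/C^2$ give $110\ln V_w\le L/2$. Also

$$110\ln V_w\le220\,w\ln d\le\frac{C^2w\ln d}{1536}\le\frac{\theta^2wL}{256}.$$

Lemma A.1(d) now gives (2).

Declare distinct points to be twins when their distance is at most $w_0$. By (2), $m(v)=V_{w_0}\le V^{1/10}$. In particular $w_0<r$, so twins are adjacent. Unrelated points have overlap at most $3L^{-8}\le L^{-7}$ by Lemma A.1(c). The system is therefore balanced, and we run one round with $M=V^{1/10}$ and $\Delta'=V^{1/5}$.

Write $m'$ for the function $m$ in $G'$. If the farthest twin of $v$ in $G'$ is at distance $w$, then $m'(v)\le V_w$. Thus

$$m'(v)^{50}\le1+\sum_{u\text{ twin of }v}V_{d_H(u,v)}^{50}\,\mathbb I\{u\in G'\}.$$

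Parts 2 and 3 of Proposition 4.2, followed by (2), give

$$\mathbb E\Psi(G')\le\frac NV\Bigl(1+2\sum_{w=1}^{w_0}V_w^{51}e^{-\sigma(w)L/2}\Bigr)\le\frac NV\Bigl(1+2\sum_{w=1}^{w_0}V_w^{-4}\Bigr)\le\frac{2N}V.$$

Finally $V^2\,\mathbb E|R|\le V^2\beta N\le N/V$. By (1), some net has at most $(L+2C_0+1)N/V$ points. ∎

**Proof of Corollary 3.2.** Put $\lambda=\ln V_r+C$. By Lemma A.1(a), any $n$ balls of radius $r-j$ cover at most a fraction $\lambda e^{-\theta j}$ of the space. Hence

$$\mathtt{CR}^*_n\ge\mathtt{AC}^*_n\ge r-\sum_{j\ge1}\min\{1,\lambda e^{-\theta j}\}\ge r-\frac{1+\ln\lambda}\theta.$$

On the other hand, $\mathtt{AC}(D)\le\mathtt{CR}(D)\le r$. ∎

## B. Supplementary material for Section 4

### B.1. Additional results

We use two standard inequalities for right-continuous processes.

- *Ville's inequality.* A nonnegative supermartingale started at $y_0$ ever reaches $y>0$ with probability at most $y_0/y$.
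- *Freedman's inequality in continuous time* (van de Geer, 1995, Lemma 2.1). If a martingale $Y$ starts at $0$, has jumps of absolute value at most $b$, and has predictable quadratic variation at most $\nu$, then $\mathbb P(\sup_t|Y_t|\ge y)\le2\exp\bigl(-y^2/(2\nu+2by)\bigr)$.

Assume the hypotheses of Proposition 4.2 throughout this subsection, and note that $L/2\le T\le L$. For a living vertex $u$, either its alarm has not rung or $B(u)$ is frozen. In both cases,

$$a_t(B(u))\le1+2\varepsilon,\qquad a_t(B(u)\cap B(v))\le4\eta\quad\text{for }v\text{ unrelated to }u.\tag{3}$$

If $a_t(z)>0$, then $z$ is alive and its alarm has not rung, so

$$p_t(B(z))\le1+2\varepsilon,\qquad p_t(B(z)\cap B(v))\le4\eta\quad\text{for }v\text{ unrelated to }z.\tag{4}$$

By (3), every weight stays at most $e^{(1+2\varepsilon)T}/\Delta=1/\Delta'$. The rates are thus bounded, and there are finitely many selections and alarms, so the process is well defined.

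For any set $W$, the process

$$Z_t(W)=\mathbb I\{\text{no vertex of }W\text{ is selected by time }t\}\ \exp\int_0^ta_s(W)\,ds$$

is a bounded martingale of mean one, since it grows at exactly the rate at which it jumps to zero. In particular, $p_t(v)=p(v)Z_t(B(v))$ is a martingale.

**Lemma B.1. (Weights of arbitrary sets).** *For every fixed set $W$,*

$$\mathbb P\bigl(p_t(W)\ge3p(W)+\eta\text{ for some }t\le T\bigr)\le e^{-L^2}.$$

**Proof.** Let $k=\lceil L^2\rceil$, and let $S$ consist of $k$ pairwise unrelated vertices. Then

$$\prod_{v\in S}p_t(v)=\Bigl(\prod_{v\in S}p(v)\Bigr)Z_t(B(S))\exp\int_0^t\Bigl(\sum_{v\in S}a_s(B(v))-a_s(B(S))\Bigr)ds.$$

While all of $S$ is alive, Bonferroni's inequality and (3) bound the integrand by $4\eta\binom k2\le2\eta k^2$. Afterwards the product is zero. Hence $e^{-2\eta k^2t}\prod_{v\in S}p_t(v)$ is a supermartingale. Note that $e^{2\eta k^2T}\le2$.

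Color the twin relation greedily to partition $W$ into at most $M$ nonempty classes of pairwise unrelated vertices. Consider a class of initial weight $\mu$. Let $Q_t$ be the sum of $\prod_ip_t(v_i)$ over ordered $k$-tuples of distinct vertices of this class, so that $Q_0\le\mu^k$.

Each weight is at most $1/\Delta'$. So if the weight of the class reaches $3\mu+k/\Delta'$, then $Q_t\ge(3\mu)^k$. By Ville's inequality, this has probability at most $2\cdot3^{-k}$. Summing over the classes finishes the proof, because $Mk/\Delta'\le\eta$ and $2M3^{-k}\le e^{-L^2}$. ∎

**Lemma B.2. (Alarms are rare).** *The alarm of a given vertex $u$ rings with probability at most $e^{-L^2/150}$.*

**Proof.** At most $4\Delta^2$ vertices $v$ have $B(u)\cap B(v)\ne\emptyset$. By Lemma B.1, condition (A2) occurs with probability at most $4\Delta^2e^{-L^2}$.

Now fix one of the at most $M$ sets $S\subseteq B(u)$ in (A1). Let $\xi_t(z)$ indicate that $z$ has been selected by time $t$. Then

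$$p_t(S)-p(S)=\sum_z\int_0^tp_{s-}(S\cap B(z))\,\bigl(a_s(z)\,ds-d\xi_s(z)\bigr).$$

Stop at the first time that $u$ dies, its alarm rings, or $t=T$.

Twins are adjacent, so while $u$ is alive neither $u$ nor a twin of $u$ has been selected. By (4), these vertices $z$ then contribute between $0$ and $2TM/\Delta'\le\varepsilon/2$ to the sum.

The remaining vertices contribute a martingale $Y$, whose jumps are at most $4\eta$ by (4). Before the stopping time, $p_s(S)\le2$. By (3) and (4), the predictable quadratic variation of the stopped martingale is at most

$$4\eta\int\sum_za_s(z)\,p_s(S\cap B(z))\,ds=4\eta\int\sum_{v\in S}p_s(v)\,a_s(B(v))\,ds\le16\eta L.$$

If $S$ sets off the alarm, then $u$ is alive at that time and $|Y|\ge\varepsilon/2$. By Freedman's inequality, this has probability at most

$$2\exp\Bigl(-\frac{\varepsilon^2}{136\,\eta L}\Bigr)=2e^{-L^2/136}.$$

The total is $4\Delta^2e^{-L^2}+2Me^{-L^2/136}\le e^{-L^2/150}$. ∎

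### B.2. Proofs of the results of Section 4

**Proof of Proposition 4.2.**

*Part 1.* Only living vertices are selected, and the dead vertices are exactly $B(I)$. This gives the assertions about $I$. Also $|E'|\le|B(R)|\le2\Delta|R|$.

Let $v\in G'$. No vertex of $B(v)$ was ever frozen, the alarm of $v$ never rang, and $v\notin E$. Hence, throughout the round,

$$a_t(B(v))=p_t(B(v))\in[1-2\varepsilon,\,1+2\varepsilon].$$

With $L'=\ln\Delta'\le L/5$, it follows that

$$\frac1{\Delta'}\ge p'(v)\ge\frac{e^{-1/L-4\varepsilon T}}{\Delta'}\ge\frac{e^{-1/L'}}{\Delta'}.$$

The upper bounds on neighborhoods and intersections hold because $2\varepsilon\le L'^{-2}$ and $4\eta\le L'^{-7}$. If $v\notin E'$, all living vertices of $B(v)$ belong to $G'$, so $p'(B(v))\ge1-2\varepsilon$. Thus the new system is balanced.

*Part 2.* The martingale property gives $\mathbb Ep'(v)\le p(v)$ and $\mathbb E|I|=\mathbb E\int_0^Ta_t(G)\,dt\le Tp(G)$. By Lemma B.2, a vertex outside $E$ lies in $R$ with probability at most $4\Delta^2e^{-L^2/150}\le\beta$.

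*Part 3.* Put $S=B(u)\setminus B(v)$. If $u,v\in G'$, then $a_t(S)=p_t(S)\ge p(S)-\varepsilon$ throughout the round. On this event,

$$p(v)\,Z_T(B(u)\cup B(v))\ge p'(v)\,e^{T(p(S)-\varepsilon)}.$$

Take expectations, and use $T\ge L/2$ and $e^{\varepsilon T}\le2$.

*Part 4.* By Lemma B.1, $p_t(W)<4$ throughout, except with probability $e^{-L^2}$. In that case $|W\cap G'|\le8\Delta'$, since weights in $G'$ are at least $1/(2\Delta')$. Until $p_t(W)$ reaches $4$, selections in $W$ occur at rate at most $4$. Their number is dominated by a Poisson variable of mean $4L$, which exceeds $\Delta'\ge L^{10}$ with probability at most $e^{-L^2}$. ∎

**Proof of Proposition 4.3.** After a round, the union of $I$ with a smallest maximal independent set of $G'$ is independent and dominates every vertex outside $R$. It therefore extends to a maximal independent set $J\subseteq I\cup G'\cup R$ with

$$|J|\le|I|+i(G')+|R|.\tag{5}$$

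Fix a large absolute $\Delta_0$ and set $C_0=2\Delta_0+1$. Write $\Psi=\Psi(G)\ge p(G)$. We prove the slightly stronger bound

$$i(G)\le p(G)\ln\Delta+(C_0-1/L)\Psi+\Delta^2|E|\tag{6}$$

by induction on $\lceil\ln\Delta\rceil$. For $\Delta\le\Delta_0$, it follows from $i(G)\le|G|\le2\Delta\Psi$.

For $\Delta>\Delta_0$, let $F=\{v:m(v)>\Delta^{1/10}\}$. Then $|F|\le2\Delta\,p(F)\le2\Psi\Delta^{-4}$. Delete $F$ and add its neighbors to the exceptional set. The resulting system is $\Delta$-balanced and has at most $|E|+4\Psi\Delta^{-3}$ exceptional vertices. Moreover $i(G)\le i(G-F)+|F|$.

Run a round on this system with $M=\Delta^{1/10}$ and $\Delta'=\Delta^{1/5}$. Twin counts can only decrease, so Proposition 4.2 gives

$$\mathbb E\Psi(G')\le\Psi,\qquad\mathbb E|R|\le|E|+4\Psi\Delta^{-3}+2\beta\Delta\Psi\le|E|+5\Psi\Delta^{-3}.$$

We also have

$$|R|+\Delta'^2|E'|\le(1+2\Delta^{7/5})|R|\le\Delta^2|R|.\tag{7}$$

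Apply the induction hypothesis to $G'$ in (5), and take expectations:

$$\begin{aligned}i(G)&\le|F|+p(G)\ln\Delta+(C_0-5/L)\Psi+\Delta^2\,\mathbb E|R|\\&\le p(G)\ln\Delta+(C_0-5/L+7/\Delta)\Psi+\Delta^2|E|.\end{aligned}$$

Since $7/\Delta\le4/L$, this proves (6).

For a general round, (7) still holds because $\Delta'\le\Delta^{1/5}$. Applying (6) to $G'$ in (5) and taking expectations gives (1). ∎

**Proof of Theorem 4.4.** Put $C=C_0+3$, $\ell=\ln V_s\le2s\ln d$ and $\Lambda_r=9(s-r+1)\ell^{10}$. Since $s\le d^{1/16}$ and $V_{r-1}/V_r\le r/(d-r+1)$, for large $d$ and all $1\le r\le s$ we have

$$\frac{2s}d\le\ell^{-7},\qquad\frac{s(s+1)\Lambda_1}{d-s}\le\ell^{-2},\qquad\ln V_r\ge1000r,\qquad(\ln V_r+C)\frac{V_{r-1}}{V_r}\le\frac12.\tag{8}$$

We construct the nets for $r=s,\dots,1$, starting from $A_{s+1}=\emptyset$. We also maintain that few balls are crowded:

$$K_r=\{x:|B_r(x)\cap A_r|>\Lambda_r\}\quad\text{satisfies}\quad|K_r|\le NV_r^{-3r}.\tag{9}$$

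Initially $K_{s+1}=\emptyset$.

*The uncovered points form a balanced system.* Given $A_{r+1}$, write $V=V_r$ and $L=\ln V$. Let $G$ be the subgraph of $G_r$ induced by

$$U=\{x:d_H(x,A_{r+1})>r\},$$

with $U=\mathcal X$ when $r=s$. Take $p\equiv1/V$, no twins, and $E=U\cap B_r(K_{r+1})$. By Lemma A.1(b) and (8), the only condition for being $V$-balanced that remains to be checked is the lower bound on neighborhoods.

Let $v\in U\setminus E$ and $j\le r$. Generate a uniform point at distance $j$ from $v$ by flipping distinct random coordinates one at a time. This path avoids $K_{r+1}$. A flip can leave $U$ from $x\in U$ only by moving toward a point of $A_{r+1}$ at distance exactly $r+1$ from $x$. At most $(r+1)\Lambda_{r+1}$ coordinates do so. The path therefore leaves $U$ with probability at most

$$\frac{r(r+1)\Lambda_{r+1}}{d-r}\le L^{-2}.$$

Hence $p(B(v))\ge1-L^{-2}$, as required.

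*Extending the net.* Run a round with $M=1$ and $\Delta'=L^{10}$, and take $J$ from Proposition 4.3. Then $A_r=A_{r+1}\cup J$ is an $r$-net. By (8), $\beta\le V^{-3r-2}$. Together with (9) at level $r+1$, this gives

$$\mathbb E|R|\le V|K_{r+1}|+\beta N\le2NV^{-3r-2}.$$

There are no twins, so $\mathbb E\Psi(G')\le N/V$. Thus (1) yields $\mathbb E|J|\le(L+C_0+1)N/V$.

A point $x$ can belong to $K_r$ only if it lies in $K_{r+1}$, or lies in $B_r(R)$, or the bound of Proposition 4.2(4) fails for $W=B_r(x)\cap U$. Therefore

$$\mathbb E|K_r|\le|K_{r+1}|+V\,\mathbb E|R|+\beta N\le3NV^{-3r-1}.$$

By Markov's inequality, (9) holds with probability at least $1-3/V$. Conditioning on this event, some outcome satisfies both (9) and $|J|\le(L+C_0+2)N/V$. By (8), $|A_{r+1}|\le N/(2V)$. Hence $|A_r|\le(L+C)N/V$, which completes the induction. For later use, (8) also gives

$$|A_r|\,V_{r-1}\le N/2\qquad(1\le r\le s).\tag{10}$$

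*The run.* Set $A_0=\mathcal X$. List $A_s$, then $A_{s-1}\setminus A_s$, and so on. The points of $A_s$ are at mutual distance at least $s+1$, so they are permitted moves under the cap.

Let $0\le r<s$ and $|A_{r+1}|\le n<|A_r|$. Then $\mathtt{CR}(D_n)\le r+1$. The next listed point is at distance at least $r+1$ from $D_n$, so it is a farthest point. Finally, $\mathtt{CR}^*_n\ge r$: this is trivial for $r=0$ and follows from (10) otherwise. At $n=N$ both radii vanish. ∎

**Proof of Proposition 4.5.** For fixed $t\ge1$ and large $d$, shortened and extended BCH codes have length $d$, distance at least $2t$, and at least $2^{d-1}/(2d)^{t-1}$ words (MacWilliams & Sloane, 1977, Chapter 9). By contrast, $|A_t|=O(2^d\ln d/d^t)$.

*Part 1.* By (10), $A_{r+1}$ does not cover at radius $r$, so $A_r\ne A_{r+1}$. Every new point lies within distance $r+1$ of $A_{r+1}$. Hence $\mathtt{PR}(A_r)=(r+1)/2$. The BCH code with $t=r$ has more than $|A_r|$ words, so $\mathtt{PR}^*_n\ge r$ at $n=|A_r|$.

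*Part 2.* By (10), at least half of the space is at distance exactly $2t$ from $A_{2t}$. By averaging, some translate of the BCH code of distance at least $2t$ has $k\ge2^{d-2}/(2d)^{t-1}$ points in this set. Added one at a time to $A_{2t}$, each of them is a farthest point.

Just before the last one is added, the covering radius is still $2t$ and the design has $n\ge k\ge|A_t|$ points. Since $A_t$ covers at radius $t$, we have $\mathtt{CR}^*_n\le t$. ∎
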